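# The Computational Price of Order-Optimal Regret in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much computation is needed to optimize an unknown function in a reproducing kernel Hilbert space on $[0,1]^d$ with low cumulative regret. We prove tight tradeoffs between regret and running time under the Strong Exponential Time Hypothesis. For every dimension $d$ and smoothness $\nu$, we give a stationary kernel with information gain $T^{o(1)}$ for which the best regret exponent attainable in time $T^c$ is exactly $\max\{1/2,\,1-c\nu/d\}$. For the product Matérn kernel, whose minimax exponent $\frac{\nu+1}{2\nu+1}$ is free of $d$, the best exponent is $\max\{\frac{\nu+1}{2\nu+1},\,1-(1+o(1))c\nu/d\}$ as $d$ and $\nu/\log d$ grow. In both cases, no learner does substantially better than visiting every cell of a full grid. The second result uses class field towers to compress a Boolean formula into one polynomial equation. In contrast, for every isotropic kernel in dimension $d\ge2$, a domain-shrinking algorithm attains order-optimal regret in time $\tilde O(T^4)$.

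## 1 Introduction

Suppose that a learner must maximize an unknown function $f$ on $\mathcal X=[0,1]^d$ from noisy evaluations. It picks points $x_1,\dots,x_T$ one at a time and is charged the cumulative regret

$$R(T)=\sum_{t=1}^T\,[f(x^*)-f(x_t)],$$

where $x^*$ maximizes $f$. The learner spends both queries and computation. We ask how small the regret can be when both are limited.

### 1.1 Gaussian Process Models

A common assumption is that $f$ has bounded norm in the reproducing kernel Hilbert space (RKHS) of a known kernel. Algorithms such as GP-UCB [1, 2] then use a Gaussian process (GP) posterior to choose their queries. The statistical difficulty of the problem is governed by the maximum information gain $\gamma_T$. Regret $\tilde O(\sqrt{T\gamma_T})$ is attainable after discretizing the domain [3, 4, 5]. This order is optimal for the Matérn and squared exponential kernels [6], and in fact for every non-constant continuous kernel [7].

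The cost of attaining this regret is less clear. The usual discretizations have $T^{\Theta(d)}$ points. Salgia, Vakili and Zhao [8] identified this search over the domain as the dominant cost. They proposed a domain-shrinking algorithm, GP-ThreDS, and stated that it attains order-optimal regret in time $O(T^4)$ in every dimension, assuming only Hölder continuity and a known range in addition to the norm bound.

This raises the question we address: for which kernels can order-optimal regret be attained in time whose exponent is independent of $d$, and what regret is attainable otherwise?

### 1.2 Main results

Let $\rho_k(c)$ be the best regret exponent attainable for the kernel $k$ in total running time $O(T^c)$. Unless stated otherwise, the computational lower bounds below assume the Strong Exponential Time Hypothesis (SETH). The upper bounds are unconditional.

Our first result is an exact tradeoff. For every $d$ and $\nu$, there is an explicit stationary kernel of smoothness $\nu$, with $\gamma_T=T^{o(1)}$, such that

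$$\rho_k(c)=\max\Big\{\frac12,\ 1-\frac{c\nu}{d}\Big\}\qquad\text{for all }c>1.$$

Order-optimal regret thus requires time $T^{d/(2\nu)-o(1)}$, the size of the full grid. In particular, the general guarantee stated in [8] cannot hold uniformly over the RKHS ball (see Remark 1).

Our second result shows that the same law governs kernels in common use. The product Matérn kernel is standard in computer experiments [9]. Its minimax regret exponent is $\frac{\nu+1}{2\nu+1}$ in every dimension. We prove that

$$\rho_k(c)=\max\Big\{\frac{\nu+1}{2\nu+1},\ 1-(1+o(1))\frac{c\nu}{d}\Big\}$$

as $d\to\infty$ and $\nu/\log d\to\infty$. When $\log d\ll\nu\ll d$, a nearly linear-time learner therefore has exponent $1-(1+o(1))\nu/d$. To first order, this is the minimax exponent $1-\nu/(2\nu+d)$ of the isotropic Matérn kernel. The curse of dimensionality, which the product structure removes from the statistical problem, returns in full in the computational one.

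The same result holds for the sum of a squared exponential kernel and an additive Matérn kernel. For $\nu=O(\log d)$ we do not obtain the sharp constant. There, under a hyperclique hypothesis, we determine it for the product kernel up to a factor of about $3+3/(2\nu)$.

Our third result is positive. For every isotropic kernel in dimension $d\ge2$, regret $\tilde O(\sqrt{T\gamma_T})$ is attainable in time $\tilde O(T^{d/(d-1)}\gamma_T^2)$, which is $\tilde O(T^4)$. No smoothness or eigendecay condition is needed.

The main difficulty lies in the second result. Functions in these spaces can oscillate rapidly in one coordinate, but rapid oscillation in several coordinates at once has a prohibitive norm. A hard instance must therefore couple its coordinates smoothly. We show that a single polynomial of bounded degree is enough to test every clause of a Boolean formula.

### 1.3 Related Work

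Existing work on the cost of kernel bandits mostly gives upper bounds. Sketching and repeated queries give nearly linear time on finite domains when the information gain is small [10, 11]. On continuous domains, Ada-BKB [12] runs in time $O(T^2d_{\rm eff}^2)$ with regret $\tilde O(d_{\rm eff}\sqrt T)$, where $d_{\rm eff}$ is an effective dimension. Like the bounds of [8], such bounds cannot hold uniformly for all stationary kernels under SETH. REDS [13] is order-optimal under regularity assumptions on the level sets of $f$. Random grids of linear size add $\tilde O(T^{1-1/d})$ to the regret [14]; our first result shows that this term is unavoidable in nearly linear time for some kernels of smoothness one. We know of no published lower bound on the running time needed for a given regret in fixed dimension.

Our algorithm combines known components: elimination by maximum variance [5], domain shrinking [8], repeated queries [11] and local polynomials. Local polynomials already give the optimal regret for isotropic Matérn kernels [15]. The new ingredient on this side is a spectral tail bound valid for all isotropic kernels.

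Encoding satisfiability in sparse trigonometric polynomials goes back to Plaisted [16]. Williams [17] and Chen [18] used Chinese remaindering to pack Boolean vectors into a few integers, with an overhead that grows slowly with the input size. Number fields with many split primes were used to build codes by Lenstra [19] and Guruswami [20]. To our recollection, Saha, Xu and Ye [21] used such fields to remove Chen's overhead for geometric problems. Lemma 4 should be regarded as a version of that idea, and we prove the form we need in full. Our hyperclique reduction follows those known for problems on boxes [22].

## 2 Problem Statement

### 2.1 Problem Formulation

The function $f$ lies in the RKHS $H_k$ of a kernel $k$ on $\mathcal X$, with $\|f\|_k\le B$. A query at $x_t$ returns $y_t=f(x_t)+\zeta_t$, where the $\zeta_t$ are i.i.d. and $R_0$-sub-Gaussian for some $R_0>0$. We regard $k,d,B,R_0$ as fixed. Constants in $O(\cdot)$ may depend on them, but not on $f$ or $T$. The notation $\tilde O(\cdot)$ also hides powers of $\log T$, whose exponents may depend on $d$.

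A *learner* is a randomized word-RAM program that receives $T$ and may be tailored to $k,d,B,R_0$. It exchanges numbers of $\mathrm{polylog}(T)$ bits with the oracle, and is not charged for the evaluation of $f$.

For $c>1$, let $\rho_k(c)$ be the infimum of the numbers $\rho\ge0$ for which some learner runs in time $O(T^c)$ and has $\mathbb E R(T)=O(T^\rho)$, uniformly over $f$ and the noise distribution.

### 2.2 Preliminaries on kernels and Gaussian processes

All our kernels are non-constant and stationary:

$$k(x,x')=\int e^{i\omega\cdot(x-x')}\,S(d\omega),$$

where the spectral measure $S$ is symmetric and has mass at most one. The kernel is *isotropic* if $S$ is rotation invariant. We assume that $k$ can be evaluated to $b$ bits in time $\mathrm{poly}(b)$, and that all parameters are rational.

Let $\kappa_\nu$ be the univariate Matérn kernel. Its spectral density is comparable to $(1+\omega^2)^{-\nu-1/2}$, and its RKHS on $[0,1]$ consists of the restrictions of functions in the Sobolev space $H^{\nu+1/2}(\mathbb R)$. With $r=x-x'$, define

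$$k^{\rm prod}_\nu=\prod_{i=1}^d\kappa_\nu(r_i),\qquad k^{\rm sum}_\nu=\frac12e^{-\|r\|^2/2}+\frac1{2d}\sum_{i=1}^d\kappa_\nu(r_i).$$

Our third kernel is a sum of products of the usual periodic kernels:

$$k^{\rm per}_\nu=\sum_{J\ge1}a_J\exp\Big(-\frac{2}{dJ}\sum_{i=1}^d\sum_{l=0}^{J-1}\sin^2(\pi2^lr_i)\Big),\qquad a_J=\frac{4^\nu-1}{J^2\,4^{\nu J}}.$$

Fix $\lambda>0$ and write $\psi_x=k(x,\cdot)$. Given observations $(x_s,y_s)$, let $V=I+\lambda^{-1}\sum_s\psi_{x_s}\otimes\psi_{x_s}$. The GP posterior mean and standard deviation are

$$\mu=\lambda^{-1}V^{-1}\sum_sy_s\psi_{x_s},\qquad \sigma(x)=\|V^{-1/2}\psi_x\|_k.$$

The information gain $\gamma_t$ is the maximum of $\frac12\log\det(I+K/\lambda)$ over Gram matrices $K$ of $t$ points, with repetitions allowed.

### 2.3 Preliminaries on fine-grained complexity

*SETH* [23], in its randomized form, states that for every $\eta>0$ there is a $q$ such that $q$-SAT on $n$ variables has no bounded-error algorithm running in time $O(2^{(1-\eta)n})$.

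The *sparsification lemma* [24] states that for all $q$ and $\eta>0$ there is a constant $A$ with the following property. In time $2^{\eta n}\mathrm{poly}(n)$, a $q$-CNF formula can be written as a disjunction of at most $2^{\eta n}$ $q$-CNF formulas on the same variables, in each of which every variable occurs at most $A$ times.

The *3-uniform hyperclique hypothesis* [25] is used only in Theorem 3(c). It states that for $d\ge4$ and $\eta>0$, no bounded-error algorithm detects a $d$-clique in a $d$-partite 3-uniform hypergraph with $M$ vertices per part in time $O(M^{d-\eta})$.

## 3 The GP-PolyDS Algorithm

All our upper bounds come from one algorithm, GP-PolyDS (Polynomial Domain Shrinking). Its parameters are a cell width $h$, which is a power of $1/2$, an order $p$, and a target accuracy $\varepsilon\in[1/T,1]$.

### 3.1 Local polynomial proxies

Divide $\mathcal X$ into $N=h^{-d}$ closed cubes, called cells. A point lying in several cells is treated as a separate point of each. In each cell, take the tensor grid of $p^d$ Chebyshev nodes $a$, with Lagrange polynomials $\ell_a$. For $x$ in the cell, set

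$$\hat\psi_x=\sum_a\ell_a(x)\psi_a,\qquad \hat\mu(x)=\langle\mu,\hat\psi_x\rangle_k,\qquad \hat\sigma(x)=\|V^{-1/2}\hat\psi_x\|_k.$$

Both $\hat\mu$ and $\hat\sigma^2$ are polynomials on each cell. A *rounding* of $x'$ is a dyadic point $x$ of the same cell with $\|\hat\psi_x-\hat\psi_{x'}\|_k\le T^{-2}$. The interpolation error is $\mathcal E=\sup_x\|\psi_x-\hat\psi_x\|_k$. The algorithm does not need to know $\mathcal E$.

### 3.2 Domain shrinking

Let $\mathcal X_1=\mathcal X$, $\varepsilon_j=2^{-j}$ and $\beta=B+R_0\sqrt{2p^d\lambda^{-1}\log(2Np^dT^2)}$. Epoch $j$ proceeds as follows.

1. If $\varepsilon_j<\varepsilon$, commit. Otherwise reset the posterior to the prior.
2. While some $x'\in\mathcal X_j$ has $\hat\sigma(x')>\varepsilon_j$, take a rounding $x$ of $x'$. If $\sigma(x)<\varepsilon_j/2$, commit. Otherwise query $x$ exactly $\lceil\lambda/\sigma^2(x)\rceil$ times and update the posterior.
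3. Set $\tau_j=\max_{\mathcal X_j}\hat\mu-3\beta\varepsilon_j$ and $\mathcal X_{j+1}=\{x\in\mathcal X_j:\hat\mu(x)\ge\tau_j\}$.

To *commit* is to spend all remaining queries on a rounding of one point of $\mathcal X_j$. The algorithm stops after $T$ queries.

## 4 Performance Analysis

We first bound the regret and running time of GP-PolyDS. We then show that no learner is substantially faster. Complete proofs are in Appendix A.

### 4.1 Regret Analysis

**Theorem 1.** *With suitable parameters, GP-PolyDS has the following guarantees.*

*(a) Suppose that $\int\|\omega\|^{2\alpha}S(d\omega)<\infty$ for some $\alpha>0$, and that $\gamma_t=O(t^g)$ for some $g\in(0,1)$. Put $\theta=2g/(1-g)$. For any $\varepsilon\in[1/T,1]$, the expected regret is $\tilde O(\sqrt{T\gamma_T}+T\varepsilon)$ and the running time is $\tilde O(T+\varepsilon^{-d/\alpha-2\theta}+\varepsilon^{-3\theta})$.*

*(b) Suppose that $k$ is isotropic and $d\ge2$. The expected regret is $\tilde O(\sqrt{T\gamma_T})$ and the running time is $\tilde O(T^{d/(d-1)}\gamma_T^2)=\tilde O(T^4)$.*

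Both parts follow from a guarantee in terms of the interpolation error.

**Lemma 1.** *Let $N\le\mathrm{poly}(T)$ and $p=O(\log T)$. GP-PolyDS has expected regret $\tilde O(\sqrt{T\gamma_T}+T\mathcal E+T\varepsilon)$ and running time $\tilde O(T+N\Gamma^2+\Gamma^3)$, where $\Gamma=\max\{\gamma_t:\ t\le T,\ t\le C\gamma_t/\varepsilon^2\}$ for a constant $C$.*

In part (a), the spectral moment bounds $\mathcal E$. In part (b), we use the fact that rotation invariance spreads high frequencies over many directions, so that they cannot carry much mass without raising the information gain.

**Lemma 2.** *If $k$ is isotropic and $d\ge2$, then $S(\|\omega\|>T^{1/(d-1)})=O(\gamma_T/T)$.*

### 4.2 Computational Complexity

Without rotation invariance, a kernel can place its high frequencies on a sparse set. Its functions are then easy to estimate and hard to maximize.

**Theorem 2.** *Let $k=k_\nu^{\rm per}$, with $d\ge1$ and $\nu>0$. Then $\int\|\omega\|^{2\nu}S(d\omega)<\infty$ and $\gamma_T=T^{o(1)}$. Under SETH, for every $c>1$,*

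$$\rho_k(c)=\max\Big\{\frac12,\ 1-\frac{c\nu}d\Big\}.$$

**Theorem 3.** *Let $k$ be $k_\nu^{\rm prod}$ or $k_\nu^{\rm sum}$, with $d\ge2$ and $\nu>0$, and let $c>1$.*

*(a) Unconditionally,*

$$\frac{\nu+1}{2\nu+1}\le\rho_k(c)\le\max\Big\{\frac{\nu+1}{2\nu+1},\ 1-\frac{c\nu}{d+2}\Big\}.$$

*(b) Under SETH, for every $\eta>0$ there is a constant $C_\eta$, independent of $d$, $\nu$ and $c$, such that*

$$\rho_k(c)\ge1-(1+\eta)\,\frac{c\,(\nu+C_\eta\log d)}{d}.$$

*(c) Under the 3-uniform hyperclique hypothesis, if $k=k^{\rm prod}_\nu$ and $d\ge4$, then $\rho_k(c)\ge1-c(3\nu+3/2)/d$.*

By (a) and (b), when $\log d\ll\nu\ll d$, the least time exponent that yields the minimax regret exponent is $(1+o(1))\,d/(2\nu)$.

We outline the lower bounds. A learner with low regret must query a nearly optimal point, so it can be used to maximize a known function.

**Lemma 3.** *Suppose that a learner runs in time $O(T^c)$ and has expected regret $O(T^\rho)$, with $0\le\rho<1$. Let $\|F\|_k\le U$ and $0<\delta\le U$. Using $O((U/\delta)^{c/(1-\rho)})$ steps and evaluations of $F$ to $\mathrm{polylog}(U/\delta)$ bits, one can produce a list of points that, with probability at least $2/3$, contains an $x$ with $F(x)\ge\max F-\delta$.*

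We let each coordinate of $x$ hold $m=n/d$ Boolean variables in its binary digits. It then suffices to encode a formula in a function for which $U/\delta$ is about $2^{\nu m}$. The kernel $k^{\rm per}_\nu$ can read a few digits of several coordinates at once within this norm, which gives Theorem 2.

For the product kernel, reading $q$ coordinates at once costs a norm of about $2^{q\nu m}$. Since SETH requires large $q$, this does not give the right exponent. Instead, each coordinate stores an arithmetic summary of its variables in its low-order digits, and a polynomial combines the summaries. These summaries must be short, because every additional digit reduces $\delta$. Write $\odot$ for the entrywise product of vectors.

**Lemma 4.** *Fix integers $r,L\ge2$. For all large $m$, one can construct in time $2^{o(m)}$ an integer $Q\le2^{C_rm\log L}$ and a map $\phi:\{0,1\}^m\to\{0,\dots,Q-1\}$, evaluable in time $\mathrm{poly}(m)$, with the following property. For all vectors $u_{ab}\in\{0,1\}^m$,*

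$$\sum_{a=1}^L\prod_{b=1}^r\phi(u_{ab})\ \bmod Q\qquad\text{determines}\qquad\sum_{a=1}^L\bigodot_{b=1}^ru_{ab}\in\mathbb Z^m.$$

*The constant $C_r$ depends only on $r$.*

Using a different prime for each bit would give $\log Q\asymp m\log m$, which yields no bound for fixed $d$ and $\nu$. We obtain a constant number of digits per bit from number fields in which the prime $2$ has many factors. The packing turns satisfiability into a single equation.

**Lemma 5.** *For all $q,A$ there is a constant $C$ such that the following holds for every fixed $d\ge2$ and all large $m$. Let $M=2^m$. Take a $q$-CNF formula on $dm$ variables, each occurring at most $A$ times, and identify its assignments with $u\in\{0,\dots,M-1\}^d$. In time $2^{o(m)}$ one can construct*

- *an integer $\Lambda\le M^{C\log d}$;*
- *a polynomial $P$ on $\mathbb R^d$ of degree at most $q$, with nonnegative coefficients in $\Lambda^{-1}\mathbb Z$ that sum to at most one;*
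- *maps $\xi_i$, evaluable in time $\mathrm{poly}(m)$, with $\xi_i(u_i)\in\big[\frac{u_i+1/3}M,\frac{u_i+2/3}M\big]$.*

*For every $u$, the number $\Lambda P(\xi_1(u_1),\dots,\xi_d(u_d))$ is an integer in $[0,\Lambda]$, and this integer determines whether $u$ satisfies the formula.*

To prove Theorem 3(b), we try every value of this integer. Univariate bumps draw $x_i$ toward the points $\xi_i(u_i)$, and a smooth penalty enforces the equation.

**Remark 1.** Take $k_1^{\rm per}$ with $d\ge9$. Every function in its RKHS ball is bounded and Lipschitz, as assumed in [8], yet $\rho_k(4)>1/2$ under SETH. Hence Theorems 1 and 2 of [8] cannot both hold with constants uniform in $f$. The regret proof there contains a factor $\sqrt{L_0}$, where $L_0$ counts the nodes at one depth that come close to the threshold, and absorbs it into the $O(\cdot)$ notation. This factor can be polynomial in $T$: if $f$ is constant at the top of its assumed range, every node is counted.

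**Remark 2.** Our reductions use noiseless evaluations of explicit functions. The computational lower bounds therefore remain valid if the learner is given a program that computes $f$.

## 5 Conclusion

The information gain determines the regret of an unrestricted learner, but not that of an efficient one. Isotropy always permits order-optimal regret in time whose exponent is bounded in $d$. Without isotropy, SETH implies that a full grid search can be optimal, even for the product Matérn kernel. The sharp constant for that kernel when $\nu=O(\log d)$ remains open.

## Appendix A Detailed Proofs

We need three more lemmas. After stating them, we prove the theorems and then all the lemmas.

**Lemma 6.** *For $z\in\mathbb Z^d$, let $S_z=S(z+[0,1)^d)$. If $\sum_zS_z^g<\infty$ for some $g\in(0,1)$, then $\gamma_T=\tilde O(T^g)$.*

**Lemma 7.** *Let $b(t)=\max\{0,1-t^2\}^{\lceil\nu+1/2\rceil}$. For $0\le u<M$, choose $\xi(u)\in[\frac{u+1/3}M,\frac{u+2/3}M]$ and put $b_u(t)=b(3M(t-\xi(u)))$. Then $b_u$ vanishes outside $(\frac uM,\frac{u+1}M)$, and $\|\sum_ua_ub_u\|_{\kappa_\nu}=O(M^\nu\|a\|_2)$ for all $a\in\mathbb R^M$.*

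**Lemma 8.** *There is a constant $\Delta$ such that, for every power of two $\ell\ge2$, some number field $E$ of degree $\ell$ has $|\mathrm{disc}\,E|\le\Delta^\ell$, and $2$ splits completely in $E$.*

### A.1 Proof of Theorem 1

Interpolation at $p$ Chebyshev nodes has Lebesgue constant at most $p$. On an interval of length $h$, its error for the function $e^{i\omega t}$ is at most $\min\{1+p,\ 2(h|\omega|)^p/p!\}$. Telescoping over the $d$ coordinates gives

$$\|\psi_x-\hat\psi_x\|_k^2=\int\Big|e^{i\omega\cdot x}-\sum_a\ell_a(x)e^{i\omega\cdot a}\Big|^2S(d\omega)\le4d^2p^{2d}\int\min\Big\{1,\frac{(h\|\omega\|)^p}{p!}\Big\}^2S(d\omega).\tag{1}$$

For (a), take $p=\lceil\alpha\rceil$ and $h\asymp\varepsilon^{1/\alpha}$. The last integrand is at most $(h\|\omega\|)^{2\alpha}$, so $\mathcal E=O(\varepsilon)$. The condition $t\le C\gamma_t/\varepsilon^2$ forces $t=O(\varepsilon^{-2/(1-g)})$, so $\Gamma=O(\varepsilon^{-\theta})$. Apply Lemma 1.

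For (b), take $p=\lceil\log_2T\rceil$ and $\varepsilon=1/T$. Let $h$ be the largest power of $1/2$ not exceeding $T^{-1/(d-1)}$. Split the integral in (1) at $\|\omega\|=T^{1/(d-1)}$. The inner part is at most $(p!)^{-2}=O(T^{-2})$, and the outer part is $O(\gamma_T/T)$ by Lemma 2. Thus $T\mathcal E=\tilde O(\sqrt{T\gamma_T})$. Apply Lemma 1 with $N=O(T^{d/(d-1)})$ and $\Gamma\le\gamma_T=O(T)$. ∎

### A.2 Proof of Theorem 2

**The spectral measure.** Call the $2dJ$ vectors $\pm2\pi2^le_i$, for $i\le d$ and $0\le l<J$, the *$J$-steps*. Let $S^{(J)}$ be the law of the sum of a $\mathrm{Poisson}(1)$ number of independent uniform $J$-steps. Its characteristic function is the $J$th exponential in the definition of $k_\nu^{\rm per}$. Hence $S=\sum_Ja_JS^{(J)}$.

The moment of order $2\nu$ of $S^{(J)}$ is $O(4^{\nu J})$. Since $a_J=O(J^{-2}4^{-\nu J})$, the same moment of $S$ is finite.

Each $J$-step is used an independent Poisson number of times, with mean $1/(2dJ)$. For $g\in(0,1)$, subadditivity of $t\mapsto t^g$ therefore gives

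$$\sum_\omega S^{(J)}(\{\omega\})^g\le\Big(\sum_{t\ge0}(2dJ)^{-gt}\Big)^{2dJ}=\exp\big(O(J^{1-g})\big).$$

Multiplying by $a_J^g$ and summing over $J$ gives a finite number. By Lemma 6, $\gamma_T=T^{o(1)}$.

**Upper bound.** For $c'<c$, apply Theorem 1(a) with $\alpha=\nu$, small $g$, and $\varepsilon=T^{-\min\{1/2,\,c'\nu/d\}}$. The running time is $O(T^c)$. Letting $g\to0$ and $c'\to c$ gives $\rho_k(c)\le\max\{1/2,\,1-c\nu/d\}$.

**Lower bound.** With Gaussian noise, the minimax regret of any non-constant continuous kernel is $\Omega(\sqrt{T\gamma_T/\log T})$ [7]. Hence $\rho_k(c)\ge1/2$.

Now suppose that a learner has running time $O(T^c)$ and regret $O(T^\rho)$ with $\rho<1$. Fix $q$ and take a $q$-CNF formula with $n=dm$ variables, adding unused variables if needed. It has $O(n^q)$ distinct clauses. Index the variables by pairs $(i,j)$ with $i\le d$ and $j\le m$. Independently replace each variable by its negation with probability $1/2$.

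Let $\chi$ be the 1-periodic indicator of $[1/2,1)$, so that $\chi(2^{j-1}t)$ is the $j$th binary digit of $t$. Put $W=n^{2q+2}$, and let $\chi_W$ be the Fejér mean of $\chi$ of degree less than $W$. Then $0\le\chi_W\le1$. The $a$th Fourier coefficient of $\chi$ is $O(1/|a|)$, so Parseval's identity gives $\|\chi-\chi_W\|_{L^2}=O(W^{-1/2})$.

Give the variable $(i,j)$ the fractional value $\chi_W(2^{j-1}x_i)$, and give its negation one minus this value. Define

$$F(x)=-\sum_{\text{clauses}}\ \prod_{\text{literals of the clause}}(1-\text{value of the literal}).$$

This function can be evaluated in polynomial time. We check three properties.

*Good points give satisfying assignments.* Compute each fractional value to within $1/6$ and round it to $0$ or $1$. A falsified clause contributes at least $3^{-q}$ to $-F(x)$. Hence any $x$ with $F(x)>-3^{-q}$ rounds to a satisfying assignment.

*Satisfiable formulas have good points.* Fix a satisfying assignment of the original formula. After the random negations it is uniformly distributed. Let $X$ be uniform among the points whose leading digits spell it. Then $X$ is uniform on $\mathcal X$. Each clause has a true literal, whose factor equals $|\chi-\chi_W|(2^{j-1}X_i)$. Bounding each clause by the sum of these errors over its literals gives $\mathbb E[-F(X)]=O(n^qW^{-1/2})=o(1)$. So with probability $1-o(1)$, we have $\max F\ge-3^{-q}/4$.

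*The norm is small.* Every frequency $\omega$ of $F$ is a sum of at most $q$ vectors $2\pi a2^{j-1}e_i$ with $|a|<W$. Put $J=m+\lceil\log_2W\rceil$ and $t=q\lceil\log_2W\rceil$. Writing each $|a|$ in binary shows that $\omega$ is a sum of at most $t$ $J$-steps. Therefore

$$S(\{\omega\})\ge\frac{a_J}{e\,t!\,(2dJ)^t}=4^{-\nu m}\,2^{-O(\log^2n)}.$$

Also $\sum_\omega|\hat F(\omega)|^2\le\|F\|_\infty^2=O(n^{2q})$. It follows that

$$\|F\|_k^2\le\sum_\omega\frac{|\hat F(\omega)|^2}{S(\{\omega\})}\le4^{\nu m}\,2^{O(\log^2n)}.$$

Apply Lemma 3 with $\delta=3^{-q}/2$, round every listed point, and test the resulting assignments. This decides satisfiability with one-sided bounded error in time

$$2^{\left(\frac{c\nu}{(1-\rho)d}+o(1)\right)n}.$$

The exponent does not depend on $q$. SETH therefore implies $c\nu\ge(1-\rho)d$. ∎

### A.3 Proof of Theorem 3

Both kernels have the following two properties.

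**(P1)** If $G$ lies in the RKHS of $\kappa_\nu$, then $x\mapsto G(x_i)$ has $k$-norm $O(\|G\|_{\kappa_\nu})$.

**(P2)** There is a positive continuous function $w$, computable in polynomial time, whose product with any polynomial lies in $H_k$.

For $k^{\rm prod}_\nu$, the RKHS is a tensor product of univariate spaces, each containing all polynomials on $[0,1]$. This gives both properties with $w=1$. For $k^{\rm sum}_\nu$, the RKHS contains that of each summand. This gives (P1), and also (P2) with $w(x)=e^{-\|x\|^2/2}$, by expanding $e^{x\cdot x'}$ in a power series.

**Part (a).** By (P1), a learner for $k$ gives a learner for a ball in the RKHS of $\kappa_\nu$. Its regret is $\Omega(T^{(\nu+1)/(2\nu+1)})$ by [6].

For both kernels, $S_z=O(\prod_i(1+|z_i|)^{-2\nu-1})$. So $S$ has finite moments of order $2\alpha$ for all $\alpha<\nu$, and Lemma 6 applies for all $g>1/(2\nu+1)$. As $g$ decreases to this value, $\theta$ decreases to $1/\nu$. For $c'<c$, apply Theorem 1(a) with $\varepsilon=T^{-\min\{1/2,\,c'\nu/(d+2)\}}$. The running time is $O(T^c)$ when $\alpha$ and $g$ are close enough to their limits. Passing to these limits and letting $c'\to c$ gives the upper bound.

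**Part (b).** Choose $\eta'>0$ with $(1-2\eta')^{-1}=1+\eta$. Let $q$ be given by SETH for $\eta'$, and let $A$ be given by the sparsification lemma for $q$ and $\eta'$. The constant $C$ of Lemma 5 then depends only on $\eta$.

Suppose that a learner has running time $O(T^c)$ and regret $O(T^\rho)$ with $\rho<1$. Take a $q$-CNF formula on $n=dm$ variables and sparsify it. To each resulting formula apply Lemma 5, and write $\xi(u)=(\xi_1(u_1),\dots,\xi_d(u_d))$. For each integer $v\in[0,\Lambda]$, define

$$F_v(x)=\sum_{i=1}^dG_i(x_i)-w(x)\Big(P(x)-\frac v\Lambda\Big)^2,\qquad G_i(t)=\sum_{j=0}^{M-1}b\big(3M(t-\xi_i(j))\big).$$

Only the term $j=\lfloor Mt\rfloor$ of $G_i(t)$ can be nonzero. Hence $0\le G_i\le1$, and $F_v$ can be evaluated in polynomial time.

By (P1) and Lemma 7, each $G_i(x_i)$ has norm $O(M^{\nu+1/2})$. The polynomial $(P-v/\Lambda)^2$ has degree at most $2q$ and bounded coefficients. By (P2) and finite dimensionality, its product with $w$ has norm $O(1)$. Thus

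$$\|F_v\|_k=O(M^{\nu+1/2}).$$

Suppose that $u^*$ satisfies the formula, and consider $v=\Lambda P(\xi(u^*))$. Then $\max F_v=F_v(\xi(u^*))=d$.

Fix an integer $C_1>q+(\min w)^{-1/2}$ and put $\delta=(C_1\Lambda)^{-2}$. Let $x$ satisfy $F_v(x)\ge d-\delta$. Then $G_i(x_i)\ge1-\delta$ for every $i$, and $w(x)(P(x)-v/\Lambda)^2\le\delta$. Put $u_i=\lfloor Mx_i\rfloor$. Since $b(t)\le1-t^2$ on $[-1,1]$, we have $\|x-\xi(u)\|_\infty\le\sqrt\delta$. The coefficient bound makes $P$ $q$-Lipschitz on $\mathcal X$ in the maximum norm. Therefore

$$\Big|P(\xi(u))-\frac v\Lambda\Big|\le\big(q+(\min w)^{-1/2}\big)\sqrt\delta<\frac1\Lambda.$$

The integers $\Lambda P(\xi(u))$ and $v$ are thus equal. By Lemma 5, $u$ satisfies the formula.

Our satisfiability algorithm applies Lemma 3 to every $F_v$ of every sparsified formula. It tests the assignment $(\lfloor Mx_i\rfloor)_i$ for every listed point $x\in[0,1)^d$. It never accepts an unsatisfiable formula, and it accepts a satisfiable one with probability at least $2/3$. Since $c/(1-\rho)\ge1$, its running time is at most

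$$2^{\eta'n+o(n)}\,\Lambda\,\big(M^{\nu+1/2}\Lambda^2\big)^{\frac c{1-\rho}}\le2^{\eta'n+o(n)}\,M^{\frac{c(\nu+1/2+3C\log d)}{1-\rho}}.$$

Now $M=2^{n/d}$, so the choice of $q$ implies

$$\frac{c\,(\nu+1/2+3C\log d)}{(1-\rho)\,d}\ge1-2\eta'.$$

This proves (b) with $C_\eta=3C+1$.

**Part (c).** Take a $d$-partite 3-uniform hypergraph whose vertices are pairs $(i,u)$ with $i\le d$ and $0\le u<M$. Use the bumps of Lemma 7 with $\xi(u)=(u+1/2)/M$. Let $F$ be the sum of $b_u(x_i)b_{u'}(x_{i'})b_{u''}(x_{i''})$ over all edges $\{(i,u),(i',u'),(i'',u'')\}$.

Each triple of coordinates contributes at most one to $F(x)$. It contributes zero unless the corresponding vertices $(i,\lfloor Mx_i\rfloor)$ form an edge. So if a clique exists, then $\max F=\binom d3$, and every point within $1/2$ of the maximum gives a clique.

The linear map in Lemma 7 has norm $O(M^\nu)$, so its third tensor power has norm $O(M^{3\nu})$. The table of edges on three parts has Euclidean norm at most $M^{3/2}$. Hence $\|F\|_k=O(M^{3\nu+3/2})$. Lemma 3 then detects a clique in time $O(M^3)+M^{c(3\nu+3/2)/(1-\rho)+o(1)}$. The hypothesis gives $c(3\nu+3/2)\ge(1-\rho)d$. ∎

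### A.4 Proof of Lemma 1

**Confidence bound.** Let $\hat f(x)=\langle f,\hat\psi_x\rangle_k$, so that $|f-\hat f|\le B\mathcal E$. At the end of an epoch,

$$\hat\mu(x)-\hat f(x)=\big\langle V^{-1/2}\hat\psi_x,\ Z-V^{-1/2}f\big\rangle_k,\qquad Z=\lambda^{-1}V^{-1/2}\sum_s\zeta_s\psi_{x_s}.$$

Given the earlier epochs, the queries of this epoch do not depend on its noise. So for a unit vector $u$ determined by those queries, $\langle u,Z\rangle_k$ is sub-Gaussian with variance proxy

$$R_0^2\lambda^{-2}\sum_s\langle u,V^{-1/2}\psi_{x_s}\rangle_k^2\le R_0^2/\lambda.$$

On one cell, the vectors $V^{-1/2}\hat\psi_x$ span at most $p^d$ dimensions. Take a union bound over an orthonormal basis for each cell and over at most $T$ epochs. With probability at least $1-1/T$, we have $|\hat\mu-\hat f|\le\beta\hat\sigma$ everywhere, at the end of every completed epoch. The complementary event adds at most $2B$ to the expected regret, and we ignore it from now on.

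**Regret.** At step 3, $|\hat\mu-\hat f|\le\beta\varepsilon_j$ on $\mathcal X_j$. By induction, a maximizer of $\hat f$ is never removed, since its value of $\hat\mu$ is at least $\tau_j+\beta\varepsilon_j$. Every point of $\mathcal X_{j+1}$ then has $\hat f$-value within $5\beta\varepsilon_j$ of the maximum. A query made in epoch $j$, or after committing in it, therefore has regret at most

$$10\beta\varepsilon_j+2B\mathcal E+BT^{-2}.\tag{2}$$

For $j=1$ this holds because the regret of any query is at most $2B$.

Let $t_j$ be the number of queries made in step 2 of epoch $j$. Each completed iteration multiplies $\det(I+K/\lambda)$ by at least two. There are thus at most $3\gamma_{t_j}+1$ iterations. Each makes at most $1+4\lambda/\varepsilon_j^2$ queries, so

$$t_j\le C\gamma_{t_j}/\varepsilon_j^2.\tag{3}$$

Hence $t_j\varepsilon_j\le\sqrt{CT\gamma_T}$. There are $O(\log T)$ epochs.

If the algorithm commits in step 1, then $\varepsilon_j<\varepsilon$. If it commits in step 2, then $V\succeq I$ gives

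$$\varepsilon_j/2<\hat\sigma(x')-\sigma(x)\le\|\hat\psi_{x'}-\psi_x\|_k\le\mathcal E+T^{-2}.$$

Summing (2) gives the regret bound.

**Running time.** By (3), each epoch has $O(\Gamma)$ iterations. Making $s$ queries at one point is equivalent to observing their average with noise parameter $\lambda/s$. We therefore maintain a Cholesky factor of order $O(\Gamma)$, at total cost $O(\Gamma^3)$. For each of the $Np^d$ nodes, we also maintain the triangular solve of its kernel vector against this factor. It gains one entry per iteration, at cost $O(\Gamma)$. These data give the polynomials $\hat\mu$ and $\hat\sigma^2$ on all cells in $\tilde O(N\Gamma^2)$ operations per epoch.

Within a cell, $\mathcal X_j$ is described by $O(\log T)$ polynomial inequalities of degree $O(p)$. In a fixed number of variables, feasibility of such a system is decidable in time polynomial in the number of inequalities, their degrees and their bit lengths [26]. So each test costs $\mathrm{polylog}(T)$ per cell. Bisection on values finds $\tau_j$. Bisection on the cell finds a rounding in $O(\log T)$ tests, since the Lagrange polynomials have derivatives bounded by $\mathrm{poly}(T)$.

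**Precision.** The factored matrices have condition number $\mathrm{poly}(T)$. Observations can be clipped to $[-T,T]$, which changes one of them only with probability $O(T^{-2})$. Cholesky factorization and triangular solves are backward stable. Arithmetic with $O(\log^2T)$ bits thus gives $\hat\mu$, $\hat\sigma^2$, $\sigma^2(x)$ and $\tau_j$ to within $T^{-4}$. The variance thresholds are $\Omega(T^{-2})$, and step 3 leaves a margin $\beta\varepsilon_j=\Omega(T^{-1})$. Using the rounded quantities therefore changes only the constants above. ∎

### A.5 Proof of Lemma 2

Let $\Omega=T^{1/(d-1)}$ and $s=S(\|\omega\|>\Omega)$. We may assume $s>0$. Let $k'$ be the kernel whose spectral measure is the restriction of $S$ to this set.

The Fourier transform of the uniform distribution on the unit sphere is $O(\|z\|^{-(d-1)/2})$ at $z$. By rotation invariance,

$$k'(x,x')^2=O\Big(\frac{s^2}{T\,\|x-x'\|^{d-1}}\Big).$$

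The function $\|x-x'\|^{1-d}$ is integrable on $\mathcal X^2$. Averaging over $T$ independent uniform points shows that some Gram matrix $K'$ of $k'$ has $\operatorname{tr}K'=Ts$ and $\operatorname{tr}K'^2\le CTs^2$.

Let $\theta_i$ be its eigenvalues. Since $k-k'$ is positive semidefinite, the Cauchy–Schwarz inequality gives

$$2\gamma_T\ge\sum_i\log(1+\theta_i/\lambda)\ge\sum_i\frac{\theta_i}{\lambda+\theta_i}\ge\frac{(\sum_i\theta_i)^2}{\sum_i\theta_i(\lambda+\theta_i)}\ge\frac{Ts}{\lambda+C}.\qquad∎$$

### A.6 Proof of Lemma 3

Run the learner on $f=BF/U$ with zero noise. For a suitable $T=O((U/\delta)^{1/(1-\rho)})$, we have $\mathbb ER(T)\le TB\delta/(3U)$. If every query has $F(x_t)<\max F-\delta$, then $R(T)>TB\delta/U$. By Markov's inequality, this has probability at most $1/3$. Output the list of queries. ∎

### A.7 Proof of Lemma 4

We first prove that a suitable map exists for short vectors. We then find one by exhaustive search and extend it by Chinese remaindering.

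**Short vectors.** Let $\ell$ be the power of two in $(\frac14\log_2m,\frac12\log_2m]$. Let $E$ be the field of Lemma 8, with ring of integers $\mathcal O$, and let $\mathfrak p_1,\dots,\mathfrak p_\ell$ be its primes above $2$. Complete splitting gives, for every $t\ge1$, ring isomorphisms

$$\mathcal O/\mathfrak p_i^t\cong\mathbb Z/2^t,\qquad\mathcal O/2^t\mathcal O\cong(\mathbb Z/2^t)^\ell.$$

View $\mathcal O$ as a lattice of rank $\ell$ with $\|z\|^2=\sum_\iota|\iota(z)|^2$, where $\iota$ ranges over the embeddings of $E$ in $\mathbb C$. Its dual lattice is isometric to the inverse different. A nonzero element of the inverse different has field norm at least $\Delta^{-\ell}$ in absolute value. By the AM–GM inequality, its length is at least $\sqrt\ell/\Delta$.

Banaszczyk's transference theorem [27] states that the covering radius of a lattice of rank $\ell$, multiplied by the length of the shortest nonzero dual vector, is at most $\ell$. So $\mathcal O$ has covering radius at most $\Delta\sqrt\ell$.

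Choose $s$ with $L<2^s\le2L$. Each $u\in\{0,1\}^\ell$ defines a residue class modulo $2^s\mathcal O$. By the covering bound, this class has a representative $z_u$ with

$$\frac1\ell\sum_\iota|\iota(z_u)|^2\le4L^2\Delta^2.$$

Take two arrays $(u_{ab})$ and $(u'_{ab})$ of such vectors, and put

$$y=\sum_a\prod_bz_{u_{ab}}-\sum_a\prod_bz_{u'_{ab}}.$$

Let $Y_\iota$ be the sum of $|\iota(z)|^2$ over the $2Lr$ factors $z$ in this expression. Then $|\iota(y)|\le2L\,Y_\iota^{r/2}$, and the average of $Y_\iota$ over $\iota$ is at most $8rL^3\Delta^2$. The AM–GM inequality gives

$$|\mathrm{Norm}(y)|\le(2L)^\ell(8rL^3\Delta^2)^{r\ell/2}<2^t,\qquad t=C_r'\,\ell\,\lceil\log_2L\rceil,$$

for an integer $C'_r\ge4$ depending only on $r$.

Define $\phi_0(u)\in\{0,\dots,2^t-1\}$ as the image of $z_u$ in $\mathcal O/\mathfrak p_1^t\cong\mathbb Z/2^t$. Suppose that

$$\sum_a\prod_b\phi_0(u_{ab})=\sum_a\prod_b\phi_0(u'_{ab}).$$

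Then $y\in\mathfrak p_1^t$, so $2^t$ divides $\mathrm{Norm}(y)$. The norm bound forces $y=0$. Reducing modulo $2^s\mathcal O$ shows that $\sum_a\bigodot_bu_{ab}$ and $\sum_a\bigodot_bu'_{ab}$ agree modulo $2^s$. Their entries lie in $[0,L]$, so they are equal. We have shown that

$$\text{the integer }\sum_a\prod_b\phi_0(u_{ab})\text{ determines the vector }\sum_a\bigodot_bu_{ab}.\tag{4}$$

**Finding the map.** There are $2^{t2^\ell}=2^{O(\sqrt m\log m)}$ maps from $\{0,1\}^\ell$ to $\{0,\dots,2^t-1\}$. Property (4) can be checked for each in time $2^{O(Lr\ell)}=\mathrm{poly}(m)$. So a valid $\phi_0$ is found in time $2^{o(m)}$, without constructing the field.

**Long vectors.** Pad $u\in\{0,1\}^m$ with zeros and cut it into $\lceil m/\ell\rceil$ pieces $u^{(j)}$ of length $\ell$. Let $H=L2^{rt}$, so that $m^2\le H\le\mathrm{poly}(m)$. For large $m$, the interval $(H,2H]$ contains at least $m$ primes, and a sieve finds them. Assign a distinct one, $p_j$, to each piece.

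Put $Q=\prod_jp_j$, and define $\phi(u)$ by the congruences $\phi(u)\equiv\phi_0(u^{(j)})\pmod{p_j}$. The integer in (4) for the $j$th pieces is less than $H<p_j$. It is therefore determined by the residue modulo $Q$ in the statement. By (4), so is the $j$th piece of the vector sum. Finally,

$$\log_2Q\le\lceil m/\ell\rceil\log_2(2H)\le C_rm\log L.\qquad∎$$

### A.8 Proof of Lemma 5

Split the variables into $d$ blocks of size $m$. We may assume that no clause is empty, since otherwise we can take $P=0$. Each block meets at most $Am$ clauses, so each clause shares a block with fewer than $m'=qAm$ others. Greedily color the clauses with $m'$ colors so that clauses sharing a block have different colors.

For an assignment $u_i$ of block $i$, define $g_i(u_i)\in\{0,1\}^{m'}$ as follows. Its $l$th entry is one exactly when block $i$ meets a clause of color $l$, and $u_i$ falsifies all literals of that clause that lie in block $i$.

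Let $\tau$ range over the nonempty subsets of $\{1,\dots,d\}$ of size at most $q$. Their number $L$ satisfies $2\le L\le d^q$. Let $e_\tau\in\{0,1\}^{m'}$ mark the colors of the clauses whose set of blocks is exactly $\tau$. Each block meets at most one clause of each color. Hence the $l$th entry of

$$\sum_\tau e_\tau\odot\bigodot_{i\in\tau}g_i(u_i)\tag{5}$$

is the number of falsified clauses of color $l$. In particular, (5) vanishes exactly when $u$ satisfies the formula.

Pad each product in (5) with all-ones vectors so that it has $r=q+1$ factors. Apply Lemma 4 to vectors of length $m'$, obtaining $Q$ and $\phi$. Define

$$c_\tau=\phi(e_\tau)\,\phi(\mathbf 1)^{q-|\tau|}\bmod Q,\qquad D=3MQ,\qquad\Lambda=LD^{q+1},$$

$$\xi_i(u_i)=\frac{(3u_i+1)Q+\phi(g_i(u_i))}{D},\qquad P(x)=\frac1\Lambda\sum_\tau c_\tau\prod_{i\in\tau}(Dx_i).$$

The points $\xi_i(u_i)$ lie in the required intervals, and each coefficient of $P$ lies in $[0,1/L]$. The number $D\xi_i(u_i)$ is an integer congruent to $\phi(g_i(u_i))$ modulo $Q$. So $\Lambda P(\xi(u))$ is an integer in $[0,\Lambda]$ whose residue modulo $Q$ determines (5).

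Finally, $\log_2Q\le C_{q+1}q^2Am\log d$. For large $m$ this gives $\Lambda\le M^{C\log d}$, with $C$ depending only on $q$ and $A$. ∎

### A.9 Proof of Lemma 6

As in [28], we split the kernel into a part of low rank and a part of small trace. Represent $x$ by the feature $\omega\mapsto e^{i\omega\cdot x}$ in $L^2(S)$.

There are $O(T^g)$ unit cubes with $S_z\ge1/T$. The other cubes have total mass at most $T^{g-1}\sum_zS_z^g=O(T^{g-1})$. On a cube of the first kind, Taylor expansion approximates the feature to within $1/T$ by a polynomial in $\omega$ of degree $O(\log T)$, uniformly in $x\in\mathcal X$. All features are thus within squared distance $O(T^{g-1})$ of one subspace of dimension $\tilde O(T^g)$.

Projecting onto this subspace writes any Gram matrix of $T$ points as $K_1+K_2$. Both terms are positive semidefinite, $\operatorname{rank}K_1=\tilde O(T^g)$, and $\operatorname{tr}K_2=O(T^g)$. Therefore

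$$\log\det\big(I+(K_1+K_2)/\lambda\big)\le\operatorname{rank}(K_1)\log(1+T/\lambda)+\operatorname{tr}(K_2)/\lambda=\tilde O(T^g).\qquad∎$$

### A.10 Proof of Lemma 7

The statement on supports follows from the choice of $\xi(u)$. Put $s=\nu+1/2$ and $G=\sum_ua_ub_u$. The function $b$ lies in $H^{\lceil s\rceil}(\mathbb R)$. By scaling and disjointness of the supports,

$$\|G\|_{L^2}=O(M^{-1/2}\|a\|_2),\qquad\|G\|_{H^{\lceil s\rceil}}=O(M^{\lceil s\rceil-1/2}\|a\|_2).$$

Hölder's inequality applied to the Fourier transform gives $\|G\|_{H^s}=O(M^{s-1/2}\|a\|_2)$. ∎

### A.11 Proof of Lemma 8

This is a standard consequence of three classical facts (see [29]).

- *Genus theory.* If the discriminant of an imaginary quadratic field has $t$ prime factors, then its class group has 2-rank $t-1$.
- *Shafarevich's bound.* The Galois group of the maximal unramified pro-2 extension of such a field has a minimal presentation with $t-1$ generators and at most $t$ relations.
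- *The Golod–Shafarevich inequality.* A finite 2-group that needs $g\ge1$ generators needs more than $g^2/4$ relations.

Let $D\equiv7\pmod8$ be a product of ten distinct primes, and let $E_0=\mathbb Q(\sqrt{-D})$. The prime $2$ splits in $E_0$. The Galois group above has nine generators and at most ten relations.

Impose as two further relations the Frobenius elements of the two primes above $2$. The quotient needs at least seven generators and has at most twelve relations. Since $12<7^2/4$, it is infinite.

An infinite pro-2 group has open subgroups of every index $2^i$. The corresponding fields $E$ have degree $\ell=2^{i+1}$, and $2$ splits completely in them. They are unramified over $E_0$, so $|\mathrm{disc}\,E|=D^{\ell/2}$. Take $\Delta=\sqrt D$. ∎
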